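# A Logarithmic Ceiling and a FIFO Law for Trees of LRU Caches with Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of caches, each node receives the merged miss streams of the nodes below it. We ask how much of the memory of such a network actually reduces the load on the origin. We consider trees of LRU caches of equal size $C$, with a copy left at every cache traversed, Poisson requests, and the same popularity law at all $n_0$ entry points. The results concern the LRU system itself and do not assume the characteristic time approximation.

First, take Zipf popularity with exponent $\alpha$, a catalogue much larger than $C\log(2n_0)$, and numbers of caches and items that are subexponential in $C$. As $C\to\infty$, every tree is worth at most one LRU cache of size $(\max(1,\alpha)+o(1))(1+\frac12\log_2n_0)C$. Complete binary trees attain this ceiling for $\alpha<1/2$. Second, in the same regime and for $\alpha<1$, one explicit recursion gives all hit probabilities on every tree, and deep balanced trees behave as a single FIFO cache. Third, a line of $L$ caches with equal traffic entering at each node behaves, as $C\to\infty$ and then $L\to\infty$, as one FIFO cache of size $2C$. This last result allows arbitrarily high hit ratios and every popularity profile that satisfies an explicit condition on its spread.

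## I. Introduction

An Information Centric Network may place a cache in every router. A request travels towards the origin until it finds the item, and the caches it has crossed keep a copy. With Least Recently Used (LRU) replacement, caches along a route store largely the same items, so their sizes do not add. A designer needs to know what they add up to.

Bianchi, Blefari Melazzi, Caponi and Detti [1] describe the miss stream of a cache with renewal input and use it to analyze a second cache. For networks, where miss streams merge with one another and with exogenous traffic, they leave compact expressions and design principles open. We address both questions for trees.

We start from a feature of their model: two misses for the same item are separated by more than the characteristic time of the cache. A later cache with a shorter characteristic time can therefore serve a request only thanks to a request from a *different* stream. Hits are produced where traffic merges. We measure the amount of merging by a number $G$, which does not change when caches are inserted along a link.

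For equal caches and Poisson requests with a common popularity law, our contributions are these:

i) We prove that errors in the characteristic times do not accumulate with depth. This turns a simple recursion on rates into bounds for true LRU trees (Theorems 1 and 2).

ii) For Zipf popularity and large caches that hold a vanishing fraction of the catalogue, we bound the equivalent size of every tree of subexponential size. For exponents below $1/2$ it is asymptotically $GC$, and $G\le1+\frac12\log_2n_0$ is sharp (Theorem 3).

iii) In the same regime, for exponents below 1, we show that long lines and deep balanced trees obey the formula of one FIFO cache of size $GC$ (Theorem 3).

iv) For long lines of large caches, we prove the FIFO law, with size $2C$, for every sufficiently spread popularity profile and without assuming a small hit ratio (Theorem 4).

## II. Related Work

The characteristic time approximation is due to Fagin [2] and Che et al. [3]. It is justified for a single cache in [2], [4], [5]. Leonardi and Torrisi [6] justify it under shot noise traffic and bound the hit probability of a tandem within the approximation.

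For general networks, [7] applies the Independent Reference Model (IRM) at every node. Martina et al. [8] improve this approximation by using the minimum spacing of misses, an idea also present in [1] and [3], on which we build. Networks of caches with prescribed timers are analyzed through renewal approximations in [9], and exactly through Markov arrival processes in [10]. Worst-case bounds on flows in LRU networks are given in [11].

Fayazbakhsh et al. [12] observe in simulations that caching everywhere gains little over caching at the edge. We know of no earlier theorem that gives the equivalent size of an arbitrary LRU tree, or that identifies a large LRU network with a FIFO cache.

## III. Model

We first solve a tree of caches with fixed timers. We then compare LRU caches with timers, and apply the comparison to trees and to lines. The longer proofs are in the Appendix.

### A. Assumptions and Notation

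The network is a tree with $n$ nodes whose root $r$ is attached to the origin. Each node applies LRU, with room for $C$ items, to all requests that reach it, and forwards its misses to its parent. Delays are zero. We write $u\preceq v$ if $u$ belongs to the subtree rooted at $v$, and $u\wedge u'$ for the first common node of the routes from $u$ and $u'$. The letter $c$ ranges over the children of $v$.

There are $N$ items. Requests for item $x$ enter at node $u$ as a Poisson process of rate $a_u\lambda_x$, and all these processes are independent. Here $\sum_ua_u=1$, and $n_0$ nodes have $a_u>0$. Put $\Lambda=\sum_x\lambda_x$ and $w_v=\sum_{u\preceq v}a_u$, and discard nodes with $w_v=0$. We consider any stationary regime, and write $h_x$ for the probability that a request for $x$ is served inside the network.

Two single-cache formulas serve as yardsticks. Let

$$W(t)=\sum_x(1-e^{-\lambda_xt}).$$

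The *LRU formula* [2], [3] assigns miss rate $W'(t)$ to a cache of size $W(t)$. Accordingly, the *equivalent size* of the network is $C_{\rm eq}=W(t)$, where $t$ solves $W'(t)=\sum_x\lambda_x(1-h_x)$. The *FIFO formula* [4], [8] assigns hit probabilities $\lambda_xT/(1+\lambda_xT)$, with $T$ chosen so that they sum to the cache size.

For a stationary stream $S$, let $\omega_S(t)$ be the probability that a window of length $t$ contains a point of $S$. By the Palm inversion formula [13], $\omega_S$ is concave, and its right derivative at $t$ is the rate of points whose preceding gap exceeds $t$. If $S$ has rate $\phi$, then $\omega_S(t)\le\phi t$, with equality when all gaps exceed $t$.

Define

$$g(u)=\sum_{u'}\frac{a_{u'}}{w_{u\wedge u'}},\qquad \gamma_v=1-\sum_c\Big(\frac{w_c}{w_v}\Big)^2 .$$

The *merging index* of the tree is

$$G=\sum_ua_ug(u)=\sum_vw_v\gamma_v. \tag{1}$$

The two sums agree because the pairs with $u\wedge u'=v$ have total weight $w_v^2\gamma_v$. Let $G_v$ be the index of the subtree at $v$, with shares $a_u/w_v$, and let $G^*=\max_vG_v$.

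**Proposition 1.** *Every tree satisfies $1\le G\le G^*\le1+\frac12\log_2n_0$. A complete binary tree with equal shares at its leaves has $G=1+\frac12\log_2n_0$. A line with the root at one end has $G^*<2$, and with equal shares $G\to2$ as $n\to\infty$.*

*Proof.* Since $w_v\le1$, we have $G\ge1$. For the upper bound, move each entry point to a new leaf and split each merge into binary merges. No $w_{u\wedge u'}$ increases, so $G$ does not decrease. The leaves now contribute 1 to (1). A merge with proportions $p$ and $1-p$ has $\gamma_v=2p(1-p)$, which is at most half the binary entropy of $p$ in bits [14]. By the chain rule, these entropies weighted by $w_v$ sum to the entropy of $(a_u)$, which is at most $\log_2n_0$. The argument applies to every subtree, and is tight for the complete binary tree.

On a line numbered towards the root, $G=\sum_k(w_k^2-w_{k-1}^2)/w_k<2\sum_k(w_k-w_{k-1})=2$. Equal shares give $G=2-n^{-1}\sum_{k\le n}1/k$. ∎

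### B. A cache fed by miss streams

In a *timer network*, node $v$ forwards a request if and only if no request for the same item reached $v$ during the preceding $t_v$ time units. Call the timers *ordered* if $t_c\ge t_v$ for every child $c$ of every node $v$.

Fix an item of rate $\lambda$, and let $\phi_v$ be its output rate at $v$. The inputs of $v$ are independent, and the gaps of the stream from $c$ exceed $t_c$. For ordered timers, the merged input therefore has the window function and output rate

$$\omega_v(t)=1-e^{-a_v\lambda t}\prod_c(1-\phi_ct)\quad(t\le t_v),\qquad \phi_v=\omega_v'(t_v). \tag{2}$$

Thus one number per item and node suffices, and no convolution is needed. Equivalently, $t_v\phi_v=P(A=1)$, where $A$ is the sum of a Poisson variable of mean $a_v\lambda t_v$ and independent Bernoulli variables of means $\phi_ct_v$.

### C. From timers to LRU caches

The eviction age of an LRU cache fluctuates and couples all items. To control it, choose brackets $0<\tau_v^-\le\tau_v^+$, and let $\kappa=\max_{v\preceq v'}\tau^+_{v'}/\tau^-_v$. If $\tau^+$ is ordered, then $\kappa=\max_v\tau_v^+/\tau_v^-$.

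For each item we define *sure* streams (superscript $-$) and *possible* streams (superscript $+$), starting from the leaves. The input $I_v^\pm$ is the union of the exogenous stream at $v$ and the streams $O_c^\pm$. The outputs are

$$O_v^-=\{s\in I_v^-:\ I_v^+\cap[s-\tau_v^+,s)=\emptyset\},$$
$$O_v^+=\{s\in I_v^+:\ I_v^-\cap[s-\tau_v^-,s)=\emptyset\}.$$

These streams are independent across items. By induction, the output at $v$ of any timer network with timers inside the brackets lies between $O_v^-$ and $O_v^+$. Let $\phi_v^\pm$ be the rate of $O_v^\pm$, and let $\ell_v^\pm$ be the rate of $I_v^\pm\setminus O_v^\pm$.

A request of uncertain fate makes the fate of later requests uncertain, so the gap between the two descriptions might grow exponentially with depth. The next lemma rules this out.

**Lemma 1.** *If $\tau^+$ is ordered, then $\ell_v^-\le(\tau_v^+/\tau_v^-)\ell_v^+$ at every node. Consequently,*

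$$w_v\lambda-\phi_v^-\le\kappa\,(w_v\lambda-\phi_v^+). \tag{3}$$

*Proof.* Fix a window of length $\tau=\tau_v^+$. Let $A_c\le B_c$ indicate that it meets $O_c^-$ and $O_c^+$, respectively. Let $Z$ count the exogenous requests at $v$ in it. Put $A=Z+\sum_cA_c$ and $B=Z+\sum_cB_c$.

A point of $O_c^-$ has no point of $O_c^+$ in the preceding $\tau_c^+\ge\tau$ time units. Hence $E[A_c]=\phi_c^-\tau$, and only another stream can remove that point. By independence and the Poisson identity $E[Zf(Z)]=E[Z]E[f(Z+1)]$,

$$\tau\ell_v^-=\sum_cE[A_c]P(B-B_c\ge1)+E[Z]P(B\ge1)=E[A\mathbf 1_{B\ge2}].$$

A point of $O_c^+$ is removed if another sure input has a point in the preceding $\tau_v^-$ time units. By concavity of the window function, this has probability at least $(\tau_v^-/\tau)P(A-A_c\ge1)$. For an exogenous point the bound is $(\tau_v^-/\tau)P(A\ge1)$. Since $\phi_c^+\tau\ge E[B_c]$,

$$\frac{\tau}{\tau_v^-}\,\tau\ell_v^+\ge E\Big[\sum_cB_c\mathbf 1_{A-A_c\ge1}+Z\mathbf 1_{A\ge2}\Big].$$

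The variable in brackets equals $B$ if $A\ge2$, equals $B-1$ if $A=1$, and vanishes if $A=0$. In each case it is at least $A\mathbf 1_{B\ge2}$, which proves the first claim. Summing over the subtree gives (3). ∎

**Lemma 2.** *Let $0<\eta\le1$. Suppose that at every node*

$$\sum_x\omega_{I^-_{v,x}}(\tau_v^+)\ge(1+\eta)C,\qquad \sum_x\omega_{I^+_{v,x}}(\tau_v^-)\le(1-\eta)C. \tag{4}$$

*Then, whether or not the brackets are ordered, the LRU network satisfies*

$$\frac{\phi^-_{r,x}}{\lambda_x}-\delta\le1-h_x\le\frac{\phi^+_{r,x}}{\lambda_x}+\delta,\qquad \delta=\frac{8n^2\kappa}{\eta}e^{-\eta^2C/12}. \tag{5}$$

*Proof.* Tag a request for $x$ at time 0, and let $J_v=[-\sum_{v'\succ v}\tau^+_{v'},0]$. Cover $J_v$ by at most $4n\kappa/\eta$ intervals $[b,b+\Delta)$, where $\Delta=\eta\tau_v^-/4$. Let $\mathcal E$ be the event that, for every $v$ and every such $b$:

- at least $C$ items other than $x$ have a point of $I_v^-$ in $[b+\Delta-\tau_v^+,b)$;
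- at most $C-1$ items other than $x$ have a point of $I_v^+$ in $[b-\tau_v^-,b+\Delta)$.

With $x$ included, each count is a sum of independent indicators. By (4) and concavity, the first has mean at least $(1+\eta/2)C$ and the second has mean at most $(1-\eta/2)C$. A failure requires the first to be at most $C$, or the second to be at least $C$. Chernoff's inequality bounds each of these probabilities by $e^{-\eta^2C/12}$. Hence $P(\mathcal E)\ge1-\delta$. The event $\mathcal E$ does not involve $x$, so the tagging does not change its probability.

On $\mathcal E$, we claim that the LRU output of each item at $v$ lies between $O_v^-$ and $O_v^+$ throughout $J_v$. Assume this for the children of $v$, and take $s\in J_v$. The true input then lies between $I_v^-$ and $I_v^+$ on $[s-\tau_v^+,s]$. At least $C$ items were requested in $[s-\tau_v^+,s)$, so an item not requested there is absent from the cache. At most $C$ items were requested in $[s-\tau_v^-,s)$, so all of them are present. This proves the claim by induction. At the root it gives (5). ∎

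Suppose that $\tau^+$ is ordered and (4) holds. Let $h_x^\circ$ be the hit probability in any timer network inside the brackets. The two lemmas give

$$\kappa^{-1}h_x^\circ-\delta\le h_x\le\kappa h_x^\circ+\delta. \tag{6}$$

**Theorem 1.** *Suppose that ordered timers solve the capacity equations $\sum_x\omega_{v,x}(t_v)=C$ of recursion (2). Suppose also that every subtree of this timer network serves at most a fraction $H<1/3$ of the requests entering it. Then (6) holds with*

$$\kappa=\frac{1+\varepsilon}{1-\varepsilon},\qquad \eta=\varepsilon(1-H-2\kappa H),$$

*for every $\varepsilon\in(0,1)$ such that $\eta>0$.*

For fixed $H$ and $\log n=o(C)$, this gives relative error $O(\sqrt{\log(nC)/C})$ plus additive error $1/C$, whatever the depth.

*Proof.* Take $\tau_v^\pm=(1\pm\varepsilon)t_v$. Fix $v$, and put $t=t_v$ and $R=w_v\Lambda$. By (3), the possible points that are not sure have total rate at most $D=(\kappa-1)HR$, both in the input and in the output of $v$. The slope of $\omega_{I_v^-}$ on $[t,\tau_v^+]$ is at least $\phi_v^-$, and the slope of $\omega_v$ on $[\tau_v^-,t]$ is at least $\phi_v$. Therefore

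$$\sum_x\omega_{I^-_{v,x}}(\tau_v^+)\ge C-tD+\varepsilon t\,[(1-H)R-D],$$
$$\sum_x\omega_{I^+_{v,x}}(\tau_v^-)\le C+tD-\varepsilon t(1-H)R.$$

Since $(1+\varepsilon)(\kappa-1)=2\varepsilon\kappa$ and $tR\ge C$, condition (4) follows. ∎

### D. Cache trees

On an irregular tree, the solution of the capacity equations need not be ordered. We use instead the timers $t_v=\theta/w_v$, which always are. The hit probability that (2) gives for them depends only on the tree and on $z=\lambda\theta$. We denote it by $\hat h(z)$.

**Theorem 2.** *Consider any tree and any popularity law. Let $\theta^\pm>0$ and $0<\eta<1$ satisfy*

$$W(\theta^-)\le(1-\eta)C,\qquad \theta^+W'(G^*\theta^+)\ge(1+\eta)C. \tag{7}$$

*Put $\kappa=\theta^+/\theta^-$, and define $\delta$ by (5). Then, for every item $x$ and every $\theta\in[\theta^-,\theta^+]$,*

$$h_x\le1-e^{-\lambda_xG\theta^+}+\delta,\qquad \kappa^{-1}\hat h(\lambda_x\theta)-\delta\le h_x\le\kappa\hat h(\lambda_x\theta)+\delta. \tag{8}$$

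*Proof.* Since $W(\theta^+)\ge\theta^+W'(\theta^+)>C$, we have $\theta^-<\theta^+$. Take $\tau_v^\pm=\theta^\pm/w_v$. The stream $I_v^+$ is part of a Poisson process of rate $w_v\lambda$, so the second inequality in (4) holds.

A request entering at $u$ can meet requests from $u'$ only at or above $u\wedge u'$. It therefore belongs to $O_v^-$ if, for every $u'\preceq v$, no request for the same item entered at $u'$ in the preceding $\theta^+/w_{u\wedge u'}$ time units. By Jensen's inequality,

$$\phi_v^-\ge\lambda\sum_{u\preceq v}a_u\exp\Big(-\lambda\theta^+\sum_{u'\preceq v}\frac{a_{u'}}{w_{u\wedge u'}}\Big)\ge w_v\lambda e^{-\lambda\theta^+G_v}. \tag{9}$$

The gaps of $O_v^-\subseteq I_v^-$ exceed $\tau_v^+$, so $\omega_{I_v^-}(\tau_v^+)\ge\tau_v^+\phi_v^-$. Summing over items and using (7) gives the first inequality in (4). Now (8) follows from (5), (6) and (9). ∎

**Theorem 3.** *Let $\lambda_x=x^{-\alpha}$, with $\alpha\ge0$ fixed. Consider any sequence of trees and catalogues such that*

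$$C\to\infty,\qquad G^*C=o(N),\qquad \log(nN)=o(C).$$

*(a) The equivalent size satisfies*

$$C_{\rm eq}\le(\max(1,\alpha)+o(1))\,G^*C\le(\max(1,\alpha)+o(1))\big(1+\tfrac12\log_2n_0\big)C.$$

*(b) If $\alpha<1$, then $h_x\sim\hat h(\lambda_xC/\Lambda)$, uniformly in $x$.*

*(c) If $\alpha<1/2$, then $C_{\rm eq}\sim GC$.*

*(d) Let $\alpha<1$. Suppose either that the trees are lines with equal shares and $n\to\infty$, or that $G\to\infty$ and $\sum_ua_u|g(u)-G|=o(G)$. Put $\xi_x=\lambda_xGC/\Lambda$. Then $h_x\sim\xi_x/(1+\xi_x)$, uniformly over items with $\xi_x$ below any fixed bound. The overall hit ratio is asymptotically equivalent to that of the FIFO formula with size $GC$.*

The second alternative in (d) is what we mean by a deep balanced tree. It includes complete $d$-ary trees, $d\ge2$, of height $D\to\infty$ with equal shares at the leaves. There every leaf has $g(u)=G=1+D(1-1/d)$.

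### E. Cache lines

We now let caches hold a fixed fraction of the catalogue, or serve most of the traffic. Consider a line of $L$ caches with the origin at one end. Rescale time so that item $x$ has exogenous rate $\lambda_x$ at *each* node.

We say that the popularity has *profile* $\nu$, a measure on $(0,\infty)$, if $\sum_x\lambda_x=C^{O(1)}$ and

$$\frac1C\sum_xf(\lambda_x)\to\int f\,d\nu<\infty\qquad(C\to\infty)$$

for every continuous $f$ with $0\le f(\lambda)\le\min(1,\lambda)$. Let $M(t)=\int\lambda e^{-\lambda t}d\nu$.

**Theorem 4.** *Suppose that the popularity has profile $\nu$ and that*

$$\sup_{t>0}\,tM(t)>2. \tag{10}$$

*Let $T$ solve*

$$\int\frac{\lambda T}{1+\lambda T}\,d\nu=2. \tag{11}$$

*As $C\to\infty$ and then $L\to\infty$, the hit probability of an item whose rate tends to $\lambda>0$ converges to $\lambda T/(1+\lambda T)$. The origin load divided by $LC$ converges to $\int\lambda(1+\lambda T)^{-1}d\nu$.*

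These are the FIFO formulas for size $2C$. For equally popular items, (10) means $\lim N/C>2e$. For Zipf rates $\lambda_x=(x/C)^{-\alpha}$, it holds when $N/C$ has a finite limit above a constant that depends only on $\alpha$. For $\alpha>1$ it also holds when $N/C\to\infty$.

The factor 2 has a simple explanation. A new request is served if the through stream carried the item during the last $t$ time units. It also causes a hit if the through stream carries the item during the next $t$ time units. The through rate thus grows by about $\lambda(1-2t\phi)$ per node. The main work in the proof is to show that the characteristic times become asymptotically ordered, so that all other hits are negligible.

## IV. Numerical Results

The figures below are evaluations of the formulas, not simulations. Table I lists merging indices. Under the assumptions of Theorem 3(c), they are the limits of $C_{\rm eq}/C$.

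*Table I. Merging index, with equal shares at the entry points.*

| Network | Caches | $G$ |
|---|---|---|
| Cascade with one entry point | any number | 1 |
| Line, entry at every node | 10 | 1.71 |
| Line, entry at every node | 1000 | 1.99 |
| 4-ary tree, entry at 1024 leaves | 1365 | 4.75 |
| Binary tree, entry at 1024 leaves | 2047 | 6 |

For a long line, Theorems 3(d) and 4 give $C_{\rm eq}$ by equating the LRU and FIFO formulas. Evaluating the resulting Gamma integrals gives

$$\frac{C_{\rm eq}}C\to\begin{cases}2\,\Gamma(1/\alpha)^{\alpha/(1-\alpha)},&\frac12<\alpha<1,\quad N^{1-\alpha}\ll C\ll N,\\[3pt] 2\,[\alpha\,\Gamma(1+1/\alpha)^\alpha]^{-1/(\alpha-1)},&\alpha>1,\quad C\ll N.\end{cases}$$

The values are 1.57 at $\alpha=2/3$, 1.35 at $\alpha=0.8$, and 1.27 at $\alpha=2$. Both expressions tend to $2e^{-\gamma}\approx1.12$ as $\alpha\to1$, where $\gamma$ is Euler's constant. Near the classical Zipf exponent, a long line thus protects the origin about as well as one cache with 12% more memory.

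Applying the IRM at every node gives a qualitatively wrong answer. With equally popular items and $C=N/10$, it assigns hit probability $0.1$ to each cache. It therefore predicts that the miss ratio of the line is at most $9/L$. By Theorem 4, the true limit is $0.8$.

We close with two remarks on scope: i) equivalent size measures origin load, and does not count the savings in delay and link load from serving requests near their source; ii) the theorems do not cover unequal caches, local popularity laws, non-Poisson exogenous traffic, or other copy rules.

## Appendix

***Estimates on $\hat h$.*** Use the timers $\theta/w_v$. Put $m_v=\phi_v/(w_v\lambda)$, $p_c=w_c/w_v$ and $p_0=a_v/w_v$. Then $zm_v=P(A_v=1)$, where $A_v$ has a Poisson part of mean $zp_0$ and Bernoulli parts of means $zp_cm_c$. Summing the hits over all nodes gives

$$\hat h(z)=z^{-1}\sum_vw_vE[A_v\mathbf 1_{A_v\ge2}].$$

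Write $(A)_j$ for the falling factorial. We have

$$0\le(A)_2-A\mathbf 1_{A\ge2}\le\tfrac12(A)_3,\qquad E(A_v)_3\le zE(A_v)_2. \tag{12}$$

The argument for (9) gives $e^{-zG^*}\le m_c\le1$. Hence $e^{-2zG^*}z^2\gamma_v\le E(A_v)_2\le z^2\gamma_v$, and by (1),

$$zG(1-3zG^*)\le\hat h(z)\le zG. \tag{13}$$

Applying (3), with the two timer families as brackets, also gives

$$z/z'\le\hat h(z)/\hat h(z')\le z'/z\qquad(0<z\le z'). \tag{14}$$

***Proof of Theorem 3(a)–(c).*** Suppose that $W(t)\to\infty$ and $W(t)=o(N)$. Then $tN^{-\alpha}\to0$, and

$$tW'(t)\sim W(t)/\max(1,\alpha). \tag{15}$$

For $\alpha>1$, Riemann sums show that $W(t)$ and $\alpha tW'(t)$ are both equivalent to $\Gamma(1-1/\alpha)t^{1/\alpha}$. For $0<\alpha\le1$, splitting the items at $\lambda_xt=\varepsilon$ gives $0\le W-tW'\le\varepsilon W+(t/\varepsilon)^{1/\alpha}$. Here $t^{1/\alpha}=o(W)$, because $N/t^{1/\alpha}\to\infty$ and $\int_1^\infty x^{-\alpha}dx=\infty$. The case $\alpha=0$ is immediate. For $\alpha<1$ we also have $W(t)\sim\Lambda t$: the items $x\le\varepsilon N$ carry a fraction $O(\varepsilon^{1-\alpha})$ of $\Lambda$, and the others have $\lambda_xt\to0$.

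Fix $\varepsilon>0$, and choose $t$ with $W(t)=(1+\varepsilon)\max(1,\alpha)G^*C$. Put

$$\eta=(\log(nN)/C)^{1/4},\qquad \theta^-=(1-\eta)C/\Lambda,\qquad \theta^+=t/G^*.$$

By (15), condition (7) eventually holds. Since $\kappa=N^{O(1)}$, the error $\delta$ is smaller than every fixed power of $1/N$.

(a) By (8), the origin load is at least $W'(t)-\delta\Lambda$. This is eventually at least $W'((1+\varepsilon)t)$, because item $N$ alone contributes $N^{-O(1)}$ to $W'(t)-W'((1+\varepsilon)t)$. Thus $C_{\rm eq}\le W((1+\varepsilon)t)\le(1+\varepsilon)W(t)$. Let $\varepsilon\to0$ and use Proposition 1.

(b) Now $\kappa\to1+\varepsilon$, and $\theta=C/\Lambda$ lies in $[\theta^-,\theta^+]$. By (13) for item $N$, followed by (14), every $\hat h(\lambda_x\theta)$ is at least $N^{-O(1)}$. So $\delta$ is negligible in (8). Let $\varepsilon\to0$.

(c) The items $x\le\varepsilon N$ carry a fraction $O(\varepsilon^{1-2\alpha})$ of $\sum\lambda_x^2$, and the others have $\lambda_x\theta G^*\to0$. Part (b) and (13) give $\sum\lambda_xh_x\sim G\theta\sum\lambda_x^2$. In the same way, $\Lambda-W'(bG\theta)\sim bG\theta\sum\lambda_x^2$ for each fixed $b>0$. Hence $C_{\rm eq}\sim W(G\theta)\sim GC$. ∎

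***Proof of Theorem 3(d).*** We first show that, for each fixed $\xi_0$,

$$\hat h(\xi/G)\sim\xi/(1+\xi)\quad\text{uniformly for }0<\xi\le\xi_0. \tag{16}$$

On a line with equal shares, (2) gives, for fixed $z$,

$$m_k-m_{k-1}=\frac{1-(1+2z)m_{k-1}}k+O(k^{-2}).$$

Hence $m_k\to1/(1+2z)$. Since $G^*=G\to2$, the bounds (13) and (14) give the uniformity in (16).

For balanced trees, $z=\xi/G\to0$. We compare $m_v$ with

$$f_v=\frac1{1+z(G-g(v))^+}.$$

Note that $g(r)=1$ and $g(c)=g(v)+1-p_c$. Substitute $f_c$ for $m_c$ in the definition of $A_v$. By (12), and since $f_c=f_v+O(z)$,

$$z^{-1}P(A_v=1)=p_0+\sum_cp_cf_c-z\gamma_vf_v^2+O(zp_0+z^2\gamma_v).$$

If $g(v)\le G-1$, then $f_c-f_v=(1-p_c)(zf_v^2+O(z^2))$. Otherwise $f_c-f_v=O(z(1-p_c))$. Also $\sum_cp_c(1-p_c)=\gamma_v-p_0$. The residual $e_v=|z^{-1}P(A_v=1)-f_v|$ therefore satisfies

$$e_v=O\big(zp_0(|G-g(v)|+1)+z^2\gamma_v+z\gamma_v\mathbf 1_{g(v)>G-1}\big).$$

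The probability $P(A_v=1)$ is 1-Lipschitz in each Bernoulli mean. Hence $w_v|m_v-f_v|\le\sum_cw_c|m_c-f_c|+w_ve_v$, and so $|m_r-f_r|\le\sum_vw_ve_v$.

The nodes with $g(v)>G-1$ form disjoint full subtrees. For such a subtree with root $v_0$,

$$\sum_{v\preceq v_0}w_v\gamma_v=\sum_{u\preceq v_0}a_u\big(g(u)-g(v_0)+1\big)\le\sum_{u\preceq v_0}a_u\big(|g(u)-G|+2\big).$$

It follows that

$$|m_r-f_r|=O\Big(z\sum_ua_u|g(u)-G|+z+z^2G\Big)=o(\xi).$$

Since $f_r=(1+\xi)^{-1}+O(z)$, this proves (16).

Part (b) now gives the claim for individual items. The FIFO time for size $GC$ is equivalent to $GC/\Lambda$, by the argument that gave $W(t)\sim\Lambda t$. For $\alpha>0$, the items with $\xi_x>\xi_0$ carry $O(\xi_0^{-(1-\alpha)/\alpha})$ times the traffic of those with $\xi_x\ge1$. They are thus negligible in both hit ratios as $\xi_0\to\infty$. For $\alpha=0$ there are eventually no such items. ∎

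***Proof of Theorem 4.*** Number the nodes towards the origin. Define a timer line recursively by $\int\omega_{I_k}(t_k)\,d\nu=1$, where $I_k$ is the input of node $k$ for an item of rate $\lambda$. The integral is continuous and strictly increasing in the timer, and $\nu$ has mass greater than 2 by (10). So $t_k$ is well defined. These timers need not be ordered. Let $S_k$ be the output of node $k$, with rate $\phi_k$.

*Step 1: the limit $C\to\infty$.* Fix $L$, and take $\tau_k^\pm=(1\pm\varepsilon_k)t_k$ with $\varepsilon_1\le\dots\le\varepsilon_L$. The fate of a request depends on finitely many Poisson points, and almost surely no two of them are exactly $t_j$ apart for any $j$. Hence $\phi_k^+-\phi_k^-\to0$ as $\varepsilon_k\to0$, for each $\lambda$.

The window probabilities and the rates $\phi_k^\pm\le k\lambda e^{-\lambda\tau_k^-}$ are continuous in $\lambda$ and are $O(\min(1,\lambda))$. Choose $\varepsilon_L$ arbitrarily small, then $\varepsilon_{L-1}$ small enough, and so on. Dominated convergence gives

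$$\int\omega_{I_k^+}(\tau_k^-)\,d\nu<1<\int\omega_{I_k^-}(\tau_k^+)\,d\nu\qquad(k\le L).$$

Thus (4) holds with a fixed $\eta>0$ for all large $C$, and $\delta$ is exponentially small. By Lemma 2, the miss probability of an item tends to $\phi_L/(L\lambda)$, and the origin load divided by $C$ tends to $\int\phi_Ld\nu$.

*Step 2: rough bounds.* Since $\omega_{I_k}(t)\le1-e^{-k\lambda t}$, we have $kt_k\ge t_1$. By (10), choose $\theta$ with $\theta M(2\theta)>1$. Suppose that $t_j\le\theta/j$ for all $j<k$. The argument for (9), with $G<2$, shows that points of $I_k$ whose preceding gap exceeds $\theta/k$ have rate at least $k\lambda e^{-2\lambda\theta}$. Hence $\int\omega_{I_k}(\theta/k)d\nu>1$. By induction,

$$t_1\le kt_k\le\theta. \tag{17}$$

Moreover, $t_k\phi_k\le\omega_{I_k}(t_k)\le t_k\phi_{k-1}+\min(1,\lambda t_k)$. Therefore

$$t_k\int\phi_k\,d\nu\le1,\qquad t_k\int\phi_{k-1}\,d\nu\ge1-o(1). \tag{18}$$

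*Step 3: asymptotic ordering.* Let $\sigma_k=\min_{j\le k}t_j$. We show that $t_k/\sigma_k\to1$. Choose $\lambda_0$ with $\nu(\lambda_0,\infty)\le1/8$, and then a small $\varepsilon>0$.

Suppose that $t_k\ge(1+\varepsilon)\sigma_k$ for arbitrarily large $k$. Put $t=\sigma_k$ and $\tau=(1+\varepsilon)t$, so that $\tau\to0$. There are indices $k_1<k_2<k_3\le k$ such that

$$t_{k_1}\ge\tau,\qquad t_{k_2}=t,\qquad t_{k_3}\ge\tau,\qquad t\le t_j<\tau\ \ (k_1<j<k_3).$$

For $k_1\le j<k_3$, let $y_j$ be $\tau$ times the rate of points of $S_j$ whose preceding gap exceeds $\tau$. Let $P_j$ be the rate of pairs of points of $S_j$ at a distance in $(t,\tau]$. Then $P_{k_1}=0$, $y_j\le1$, and $y_j\le\tau\phi_j\le y_j+\tau P_j$. Write $\zeta=\lambda t$ and $z=\lambda\tau$. We need three estimates.

First, a pair at a distance in $(t,\tau]$ passes node $j$ only if two disjoint windows of length $t$ contain no new request. Thus

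$$P_j\le e^{-2\zeta}\big[P_{j-1}+\varepsilon t(2\lambda\phi_{j-1}+\lambda^2)\big].$$

Using $t\phi_{j-1}\le1$ and $2\zeta+\zeta^2\le e^{2\zeta}-1$, we obtain

$$\tau P_j\le2\varepsilon\big(1-e^{-2\zeta(j-k_1)}\big). \tag{19}$$

Second, all timers up to $k$ are at least $t$. Hence $\phi_j\le e^{-\zeta}[\phi_{j-1}+\lambda(1-t\phi_{j-1})]$ for every $j\le k$, with $\phi_0=0$. For $z\le1/2$, this implies $1-2t\phi_j\ge(1-\zeta)e^{-\zeta}(1-2t\phi_{j-1})$. By iteration and (17), $1-2t\phi_j\ge e^{-3\zeta j}\ge e^{-3\lambda\theta}$. Therefore

$$y_j\le\tfrac12(1+\varepsilon)(1-e^{-3\lambda\theta}). \tag{20}$$

Third, for $k_1<j<k_3$, an input point with no predecessor within $\tau$ passes node $j$. So $y_j\ge e^{-z}[y_{j-1}+z(1-\tau\phi_{j-1})]$. For $z\le1/2$, this and (19) give

$$y_j\ge y_{j-1}+2z\big(\tfrac12-\varepsilon-\tfrac z2-y_{j-1}\big). \tag{21}$$

For $\lambda\le\lambda_0$ and small $\varepsilon$ and $\tau$, (20) bounds the last factor in (21) below by a positive constant. For any $\lambda$, the total decrease of $y_j$ over a range of indices is at most $2\varepsilon+\min(1,2z)$. Indeed, if $z\le1/2$, then (21) keeps $y_j$ above the smaller of its initial value and $\frac12-\varepsilon-\frac z2$, while (20) bounds the initial value. If $z>1/2$, the bound is trivial.

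Put $Y_j=\int y_jd\nu$. There is thus a constant $b>0$, independent of $\varepsilon$, such that

$$Y_j-Y_i\ge b\tau(j-i)-\varepsilon/4-o(1)\qquad(k_1\le i\le j<k_3). \tag{22}$$

Since $t_{k_3}\ge\tau$, the capacity equation at $k_3$ gives $Y_{k_3-1}\le1$. By (18) at $k_1+1$, we have $Y_{k_1}\ge1-o(1)$. So (22) eventually gives $\tau(k_3-1-k_1)\le\varepsilon/b$. By (19), for small $\varepsilon$,

$$\int\tau P_{k_2-1}\,d\nu\le2\varepsilon\int\min(1,2\lambda\varepsilon/b)\,d\nu\le\varepsilon/4.$$

Now (18) at $k_2$ gives $Y_{k_2-1}\ge1+3\varepsilon/4-o(1)$. Then (22) gives $Y_{k_3-1}\ge1+\varepsilon/2-o(1)$, a contradiction.

Hence $t_k/\sigma_k\to1$. Together with (18), this implies

$$\sigma_k\int\phi_k\,d\nu\to1. \tag{23}$$

*Step 4: the limit $L\to\infty$.* Apply Lemma 1 with $\tau_k^-=\sigma_k$ and $\tau_k^+=\sup_{j\ge k}t_j$. Their ratio tends to 1, and $\sum_{j\le k}\ell_j^+\le k\lambda$. So

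$$\phi_k^+-\phi_k^-\le\sum_{j\le k}(\tau_j^+/\tau_j^--1)\ell_j^+=o(k).$$

Up to $o(k)$, we may therefore compute $\phi_k$ with the ordered timers $\sigma_k$. For these, (2) reads

$$\tilde\phi_k=e^{-\lambda\sigma_k}\big[\lambda+(1-\lambda\sigma_k)\tilde\phi_{k-1}\big].$$

By Helly's theorem, every sequence $L\to\infty$ has a subsequence along which $L\sigma_{\lceil uL\rceil}\to\sigma(u)$ for all $u\in(0,1]$. By (17), $t_1\le u\sigma(u)\le\theta$. Solve the linear recursion, noting that the first $\varepsilon L$ nodes contribute at most $\varepsilon L\lambda$. This gives

$$\frac{\phi_{\lceil uL\rceil}}L\to f(u,\lambda)=\int_0^u\lambda\exp\Big(-2\lambda\int_v^u\sigma\Big)dv.$$

Since $\sigma_k\phi_k\le\min(1,\lambda\theta)$, (23) and dominated convergence give $\sigma(u)\int f(u,\lambda)d\nu=1$. Set $s=\int_u^1\sigma$, which ranges over $[0,\infty)$, and $R(s)=1/\sigma(u)$. The equation becomes

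$$R(s)=\int_0^\infty R(s+y)M(2y)\,dy\qquad(s\ge0).$$

We use the Lau–Rao theorem [15]. Let $R\ge0$ be locally integrable on $[0,\infty)$ and not almost everywhere zero. Suppose that $R(s)=\int R(s+y)\mu(dy)$ almost everywhere, where $\mu$ is a non-lattice σ-finite measure on $(0,\infty)$. Then $R$ is almost everywhere a constant multiple of $e^{-\beta s}$, where $\int e^{-\beta y}\mu(dy)=1$.

Here $\mu(dy)=M(2y)dy$ has mass greater than 1. So $\beta>0$ and $\int\lambda(\beta+2\lambda)^{-1}d\nu=1$. By (11), $\beta=2/T$. Since $u=\int_s^\infty R=R(s)/\beta$, we get $\sigma(u)=T/(2u)$ almost everywhere. Therefore

$$f(1,\lambda)=\int_0^1\lambda v^{\lambda T}dv=\frac{\lambda}{1+\lambda T}.$$

This limit does not depend on the subsequence. Finally, $\phi_L/L\le\min(\lambda,1/t_1)$, so dominated convergence gives the statement on the origin load. ∎

## References

[1] G. Bianchi, N. Blefari Melazzi, A. Caponi, A. Detti, "A general, tractable and accurate model for a cascade of caches," arXiv:1309.0718, 2013.

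[2] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, 1977.

[3] H. Che, Y. Tung, Z. Wang, "Hierarchical Web caching systems: modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[4] C. Fricker, P. Robert, J. Roberts, "A versatile and accurate approximation for LRU cache performance," arXiv:1202.3974.

[5] B. Jiang, P. Nain, D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," arXiv:1707.06204.

[6] E. Leonardi, G. L. Torrisi, "Modeling LRU caches with shot noise request processes," arXiv:1411.4759.

[7] E. J. Rosensweig, J. Kurose, D. Towsley, "Approximate models for general cache networks," *IEEE INFOCOM*, 2010.

[8] V. Martina, M. Garetto, E. Leonardi, "A unified approach to the performance analysis of caching systems," arXiv:1307.6702.

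[9] N. Choungmo Fofack, P. Nain, G. Neglia, D. Towsley, "Performance evaluation of hierarchical TTL-based cache networks," *Computer Networks*, vol. 65, 2014.

[10] D. S. Berger, P. Gland, S. Singla, F. Ciucu, "Exact analysis of TTL cache networks," *Performance Evaluation*, vol. 79, 2014.

[11] E. J. Rosensweig, J. Kurose, "A network calculus for cache networks," *IEEE INFOCOM*, 2013.

[12] S. K. Fayazbakhsh et al., "Less pain, most of the gain: incrementally deployable ICN," *ACM SIGCOMM*, 2013.

[13] F. Baccelli, P. Brémaud, *Elements of Queueing Theory*, 2nd ed., Springer, 2003.

[14] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, vol. 2, 2001.

[15] K.-S. Lau, C. R. Rao, "Integrated Cauchy functional equation and characterizations of the exponential law," *Sankhyā A*, vol. 44, 1982.
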